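# A sample size barrier of order $s^{3/2}$ for sign consistency in graph-based penalized generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far the sign consistency theory of graph-based penalized generalized linear models can be improved. For the doubly sparse estimator, Li, Xu and Gao (2021) require $n\gtrsim s^3\log p$ observations, where $s$ of the $p$ predictors are active. We assume well-conditioned sub-Gaussian predictors, bounded response variance, a coefficient vector of bounded norm, and a support that is a union of independent components of the predictor graph. For every non-Gaussian response family, we construct a tree-structured design with equal coefficients of order $s^{-1/2}$ that has a sharp threshold at a constant multiple of $s^{3/2}$. For $n\gg s\log s$ below this threshold, with probability tending to one, no local minimizer of a penalized likelihood has the correct signs. This holds simultaneously for all penalties that do not increase when a coefficient is shrunk, including nonconvex penalties and penalties chosen with knowledge of the data and the true parameter. Conversely, if the graph is known and the nonzero coefficients are at least of order $s^{-1/2}$, then $n\gg s^{3/2}+s\log p$ suffices for the doubly sparse estimator with data-driven weights. For weights that depend only on the degrees, the worst-case exponent is $2$.

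**MSC2020 subject classifications:** Primary 62J07, 62J12; secondary 62F12.

**Keywords and phrases:** Lower bound, model selection, predictor graph, random design, second-order bias, shrinkage.

## 1. Introduction

Penalized likelihood is the standard tool for variable selection in high dimensional generalized linear models (GLMs). An estimator is sign consistent if it recovers the sign of every coefficient, zeros included, with probability tending to one. In the linear model with Gaussian design, the Lasso achieves this with a sample size of order $s\log p$ under suitable conditions [17]. The guarantees for GLMs are weaker. Ravikumar et al. [11] and Loh and Wainwright [8] required order $s^3\log p$, for $\ell_1$ and nonconvex penalties respectively. Li et al. [6] obtained $s^2\log p$ for logistic regression, up to factors depending on the design. All of these conditions are sufficient ones.

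A related line of work uses the conditional independence graph of the predictors. Yu and Liu [18] applied the latent group Lasso [9] to the neighborhoods of this graph, Zhou et al. [21] treated GLMs, and Stephenson et al. [14] added an $\ell_1$ term. Li, Xu and Gao [5] studied the resulting doubly sparse estimator for GLMs with sub-Gaussian, possibly non-Gaussian, predictors. Their Theorem 4.2 gives sign consistency for $n\gtrsim s^3\log p$. It assumes that neighbors of active predictors are active, that the smallest signal exceeds a multiple of $\sqrt{s\log p/n}$, and that inactive nodes receive much larger weights than active ones.

One possible obstacle to improving this result is the bias of the maximum likelihood estimator (MLE). Its leading term is classical [2] and can have order $s/n$ in dimension $s$; see Portnoy [10] and Lin et al. [7]. This does not settle the question for penalized estimators. With Gaussian predictors the bias merely inflates the coefficient vector [15, 20], and shrinkage is a natural remedy [12]. Zhang et al. [19] proved a lower bound for a whole class of penalties, but it concerns prediction with separable penalties in ill-conditioned linear models. We are not aware of an earlier bound showing that the curvature of a GLM forces a polynomial loss in sample size for all shrinkage penalties.

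In this paper we prove such a bound and show that its order is attained. The table summarizes the results under Assumptions 1–3 below, for signals of order $s^{-1/2}$. This is the largest order that $s$ coefficients can share when their norm is bounded. The failure results are for explicit designs and for $n\gg s\log s$.

| Penalty | Fails on some design if | Succeeds on every design if |
|---|---|---|
| Doubly sparse, degree-based weights | $n\le cs^2$ | $n\gg s^2\log p$ |
| Best shrinkage penalty, non-Gaussian family | $n\le cs^{3/2}$ | $n\gg s^{3/2}+s\log p$ |

The last entry is attained by the doubly sparse estimator with data-driven weights. Thus the exponent $3$ in [5] can be lowered to $3/2$, and no shrinkage penalty lowers it further.

Our design is a star with Gaussian leaves and a non-Gaussian hub. The bias of the MLE pushes the hub coefficient across zero. The main step is a comparison inequality showing that shrinkage of any coefficients, by any amounts, cannot push it back. It is a nonlinear and global version of an inverse-positivity argument for least squares, related to the positive cone condition of Efron et al. [3].

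Section 2 describes the estimators and the designs, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

**Notation** We write $f\ll g$ if $f/g\to0$, and "whp" for "with probability tending to one". Inequalities between vectors are entrywise. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the sub-Gaussian norm by $\|\cdot\|_{\psi_2}$, and the first basis vector by $e_1$. For $z\in\mathbb R^n$, let $\|z\|_n^2=n^{-1}\sum_i z_i^2$.

## 2. Methodology

Let $(X_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,y)$, where $X=(x_1,\dots,x_p)^{\mathrm T}$. Given $X$, the response has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed non-degenerate measure, with $\theta=X^{\mathrm T}\beta^0$. As in [5], there is no intercept and the dispersion is one. Write $\mathcal J_0=\operatorname{supp}(\beta^0)$, $s=|\mathcal J_0|$ and $\beta_{\min}=\min_{j\in\mathcal J_0}|\beta^0_j|$. The loss is

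$$\mathcal L_n(\beta)=\frac1n\sum_{i=1}^n\{b(X_i^{\mathrm T}\beta)-y_iX_i^{\mathrm T}\beta\}.$$

Let $G$ be the predictor graph, let $\mathcal N_j$ consist of node $j$ and its neighbors, and put $d_j=|\mathcal N_j|$. The doubly sparse estimator minimizes $\mathcal L_n+\lambda\mathcal R$, where $\lambda,\tau_j,\xi\ge0$ and

$$\mathcal R(\beta)=\min\Big\{\sum_{j=1}^p\big(\tau_j\|V^{(j)}\|+\xi\|V^{(j)}\|_1\big):\ \sum_jV^{(j)}=\beta,\ \operatorname{supp}(V^{(j)})\subseteq\mathcal N_j\Big\}.\tag{2.1}$$

Call $P:\mathbb R^p\to(-\infty,\infty]$ a *shrinkage penalty* if it does not increase when one coordinate is multiplied by a number in $[0,1]$. The penalty (2.1) has this property, since the same multiplication can be applied to every $V^{(j)}$. So do the Lasso, adaptive Lasso, ridge, elastic net, group Lasso, SLOPE, SCAD, MCP and $\ell_0$ penalties, and the constraint of refitting on a selected support. Call $\beta$ a *shrinkage point* if

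$$\beta_j\nabla_j\mathcal L_n(\beta)\le0\qquad\text{for all }j.\tag{2.2}$$

**Proposition 2.1.** *If $P$ is a shrinkage penalty, every local minimizer of $\mathcal L_n+P$ with finite value is a shrinkage point. Conversely, every shrinkage point minimizes $\mathcal L_n+P$ for some weighted $\ell_1$ penalty $P$.*

*Proof.* If (2.2) fails at $j$, shrinking $\beta_j$ slightly decreases $\mathcal L_n$ and does not increase $P$. For the converse, the weights $|\nabla_j\mathcal L_n(\beta)|$ satisfy the optimality conditions at $\beta$. □

Condition (2.2) does not involve the penalty. A statement about all shrinkage points therefore covers every way of choosing the weights, the tuning parameters and the graph.

**Example 1** (star). Let $m=s-1$. Let $H$ take finitely many values and have mean zero and variance one, and let $N_2,\dots,N_s$ be independent standard normal variables, independent of $H$. Set

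$$x_1=H,\qquad x_j=N_j-H/\sqrt m\quad(2\le j\le s).$$

The other predictors are standard normal and independent of each other and of the star. For a fixed $\rho\in(0,1/2]$ and $0<\mu\le\rho/\sqrt m$, set

$$\beta^0=(\mu,\ \rho/\sqrt m,\dots,\rho/\sqrt m,\ 0,\dots,0)^{\mathrm T},\qquad\mathcal J_0=\{1,\dots,s\}.$$

The graph is a star on $\mathcal J_0$ with hub $1$, together with isolated nodes.

**Example 2** (two stars). Take $p\ge2s$ in Example 1, and replace $(x_{s+1},\dots,x_{2s})$ by an independent copy of $(x_1,\dots,x_s)$.

## 3. Theoretical properties

Throughout, $n$ and $s$ tend to infinity, and $p\ge s$ may depend on $n$.

**Assumption 1.** *The cumulant function $b$ is fixed and finite on $\mathbb R$, and $b''\le c_b$.*

**Assumption 2.** *For constants $\sigma,\eta,B>0$, we have $\mathbb EX=0$, $\|u^{\mathrm T}X\|_{\psi_2}\le\sigma\|u\|$ for all $u$, $\Sigma=\operatorname{Cov}(X)\succeq\eta I$, and $\|\beta^0\|\le B$.*

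**Assumption 3.** *The connected components of $G$ index mutually independent groups of predictors, and $\mathcal J_0$ is a union of components.*

**Remark 3.1.** The second part of Assumption 3 is Assumption 1 of [5], and the first part follows from the global Markov property. Together they make the Fisher information between active and inactive predictors zero, so the incoherence condition of [5] holds. Both examples satisfy Assumptions 2 and 3, with $\eta=1/3$ and $B=1$.

Our main result is the following.

**Theorem 3.1.** *Suppose that Assumption 1 holds and the response family is not Gaussian. There are a law for $H$ and a number $\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$, there is $\kappa>0$ with the following property in Example 1, whenever $s\log n\ll n\ll s^2$.*

*(i) If $\limsup n\mu/s<\kappa$, then whp no shrinkage point has the signs of $\beta^0$.*

*(ii) If $\liminf n\mu/s>\kappa$, then whp the MLE on $\mathcal J_0$ is a shrinkage point with the signs of $\beta^0$.*

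*For logistic regression, $H$ can be uniform on $\{-1,1\}$, and then $\kappa=\rho^3/6+O(\rho^4)$.*

**Remark 3.2.** Since $\beta_{\min}=\mu$, signals of order $s/n$ are necessary in this range. When all active coefficients are equal, the threshold is $n=(\kappa/\rho)s^{3/2}$. The Gaussian family has to be excluded: there the MLE on $\mathcal J_0$ has $\ell_\infty$ error $O_p(\sqrt{\log s/n})$.

A bound on the degrees does not remove the barrier.

**Corollary 3.1.** *In Theorem 3.1(i), the star can be replaced by a discrete Markov chain, depending on $n$, whose conditional independence graph is the path $1-2-\cdots-s$. Assumptions 2 and 3 continue to hold with fixed constants.*

Next we consider penalties that cannot distinguish two isomorphic components. Call a seminorm *graph-invariant* if it is unchanged by sign changes of coordinates and by automorphisms of $G$. The penalty $\lambda\mathcal R$ is graph-invariant whenever $\tau_j$ is a function of $d_j$.

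**Theorem 3.2.** *Suppose that Assumption 1 holds, and fix any law for $H$ in Example 2. There are $\rho_1,c_*>0$ such that the following holds for each $\rho\in(0,\rho_1]$. If $s\log n\ll n$ and $\mu\le c_*\rho\sqrt{s/n}$, then whp there is no graph-invariant seminorm $P$ for which a minimizer of $\mathcal L_n+P$ has the signs of $\beta^0$.*

With equal coefficients, this gives failure for $n\le cs^2$. For the Lasso in the linear model, the underlying first-order bias is well known [17]. Theorem 3.2 shows that no degree-based choice of $(\lambda,\tau,\xi)$ avoids it, even a choice made from the data.

We now turn to upper bounds. The constants $C_0,C_1$ depend only on $b,\sigma,\eta,B$.

**Theorem 3.3.** *Under Assumptions 1–3, let the tuning parameters be deterministic and satisfy*

$$\lambda\big(\xi+\tau_j/\sqrt{d_j}\big)\ge C_0\sqrt{\frac{\log p}{n}}\quad(j\notin\mathcal J_0),\qquad\beta_{\min}\gg\sqrt{\frac{\log s}{n}}+\frac sn+\sqrt s\,\lambda\Big(\xi+\max_{j\in\mathcal J_0}\tau_j\Big).$$

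*Then whp the doubly sparse estimator is unique and has the signs of $\beta^0$.*

**Corollary 3.2.** *Under Assumptions 1–3, the doubly sparse estimator is sign consistent in each of the following cases.*

*(i) $\beta_{\min}\gg\sqrt{\log p/n}+s/n$, and the weights are chosen as follows. Retain a component of $G$ if one of its nodes satisfies $|n^{-1}\sum_iX_{ij}y_i|>C_1\sqrt{\log p/n}$. Set $\lambda=1$ and $\xi=1/n$. Set $\tau_j=1/n$ on retained components and $\tau_j=C_0\sqrt{d_j\log p/n}$ elsewhere.*

*(ii) $\beta_{\min}\gg\sqrt{s\log p/n}$, $\max_j\tau_j\le\xi$ and $\lambda\xi=C_0\sqrt{\log p/n}$.*

Part (i) matches the term $s/n$ in Theorem 3.1 and uses no knowledge of $\mathcal J_0$. Part (ii) covers the degree-based weights in the simulations of [5], and matches Theorem 3.2 up to a logarithmic factor.

Finally, Example 1 is not hard for every method. The following statistic uses the law of the predictors, in the manner of [1, 13]. A shrinkage penalty was also free to use that law.

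**Proposition 3.1.** *Under Assumption 1, take the design of Example 1 and any $\beta^0$ with $\|\beta^0\|\le1$ and $\beta_{\min}\gg\sqrt{\log p/n}$. For a suitable constant $C$, thresholding the statistics*

$$\frac1n\sum_iy_i\{X_{ij}-\mathbb E(X_{ij}\mid X_{i,-j})\}$$

*at $\pm C\sqrt{\log p/n}$ recovers the signs of $\beta^0$ whp.*

With equal coefficients, this requires only $n\gg s\log p$.

## 4. Discussion

For non-Gaussian responses and signals of order $s^{-1/2}$, the worst-case exponent for sign consistency of shrinkage estimators is $3/2$. The obstruction is a second-order bias that shrinkage cannot correct. It is present even when the support is known and the design is well conditioned.

The lower bounds do not cover penalties that can move a coefficient away from zero, such as graph Laplacian penalties or Firth's correction [4]. They also do not cover debiasing or thresholding applied after the last likelihood fit. The results are asymptotic, the constant $\kappa$ is small for small $\rho$, and the range $n\lesssim s\log s$ is not treated. The chain in Corollary 3.1 carries the hub along the path in the fine digits of the predictors. It remains open whether the barrier occurs for bounded degree graphs with uniformly smooth densities and weak dependence.

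## Appendix A: Proofs of main theorems

### A.1. Technical lemmas

In this subsection all vectors are restricted to $\mathcal J_0$, Assumptions 1 and 2 hold, and $s\log n\ll n$. Constants $c,C$ depend only on $b,\sigma,\eta,B$. Besides Bernstein's inequality and the Sudakov–Fernique inequality, we use three standard facts [16].

(T1) If $Y_i\in\mathbb R^s$ are i.i.d., $\|u^{\mathrm T}Y_i\|_{\psi_2}\le K\|u\|$ for all $u$, and $s\le n$, then $\|n^{-1}\sum Y_iY_i^{\mathrm T}-\mathbb EY_1Y_1^{\mathrm T}\|\le CK^2\sqrt{s/n}$ with probability at least $1-2e^{-s}$.

(T2) Over a class of sets of VC dimension $V$, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{V/n}$.

(T3) If $W$ is an $n\times l$ standard Gaussian matrix, $\gamma\sim N(0,I_n)$ and $\mathcal T\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{t\in\mathcal T}\|W^{\mathrm T}t\|\le C\{\mathbb E\sup_{t\in\mathcal T}\gamma^{\mathrm T}t+\sqrt l\sup_{t\in\mathcal T}\|t\|\}$.

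Put $\theta_i=X_i^{\mathrm T}\beta^0$ and $\varepsilon_i=y_i-b'(\theta_i)$. Assumption 1 gives $\mathbb E(e^{t\varepsilon_i}\mid X_i)\le e^{c_bt^2/2}$. Hence the central moments of the response are bounded uniformly in $\theta$, and so is each cumulant $b^{(k)}(\theta)$ with $k\ge2$. In particular,

$$|b'(\theta+x)-b'(\theta)-b''(\theta)x|\le C\min(x^2,|x|).\tag{A.1}$$

Let $Q_n=\nabla^2\mathcal L_n(\beta^0)$, $Q=\mathbb EQ_n$, $v=Q^{-1}e_1$ and $\varphi(t)=\min(t^2,t)$. Define

$$D_\beta(h)=h^{\mathrm T}\{\nabla\mathcal L_n(\beta+h)-\nabla\mathcal L_n(\beta)\},\qquad\mathcal E_\beta(h)=\nabla\mathcal L_n(\beta+h)-\nabla\mathcal L_n(\beta)-\nabla^2\mathcal L_n(\beta)h.$$

**Lemma A.1.**

*(a) Whp, $\|n^{-1}\sum X_iX_i^{\mathrm T}\|\le C$ and $\|Q_n-Q\|\le C\sqrt{s/n}$. Consequently $\|n^{-1}\sum z_iX_i\|\le C\|z\|_n$ for all $z$.*

*(b) Whp, $\nabla^2\mathcal L_n(\beta)\succeq cI$ for all $\|\beta\|\le B+2$. The expected Hessian satisfies the same bound. Consequently $D_\beta(h)\ge c\varphi(\|h\|)$ for all $\|\beta\|\le B+1$ and all $h$.*

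*(c) If $\omega$ is a deterministic function with $|\omega(x)|\le C|v^{\mathrm T}x|$, then $\|\mathbb E\omega(X)XX^{\mathrm T}\|\le C$, and $n^{-1}\sum\omega(X_i)X_iX_i^{\mathrm T}$ differs from its mean by $o_p(1)$ in spectral norm.*

*(d) For each $\delta>0$ there is $A$ such that whp, for all $h$,*

$$\Big\{\frac1n\sum_i\min\big((X_i^{\mathrm T}h)^4,(X_i^{\mathrm T}h)^2\big)\Big\}^{1/2}\le A\|h\|^2+\delta\|h\|.$$

*Proof.* Part (a) is (T1), applied to $X_i$ and to $b''(\theta_i)^{1/2}X_i$.

For (b), the Paley–Zygmund and Markov inequalities give constants $A,\pi_0$ such that the set $\{x:|u^{\mathrm T}x|\ge\sqrt{\eta/2},\ |\beta^{\mathrm T}x|\le A\}$ has probability at least $\pi_0$ for all unit $u$ and all $\|\beta\|\le B+2$. These sets form a class of VC dimension $O(s)$. By (T2), whp they all have empirical probability at least $\pi_0/2$. Since $\min_{[-A,A]}b''>0$, both Hessian bounds follow. They give the bound on $D_\beta(h)$ for $\|h\|\le1$. Monotonicity of $t\mapsto h^{\mathrm T}\nabla\mathcal L_n(\beta+th)$ extends it to $\|h\|>1$.

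For (c), part (b) gives $\|v\|\le C$, and the bound on the mean follows from the Cauchy–Schwarz inequality. Set $\omega$ to zero where $|v^{\mathrm T}x|>C\sqrt{\log n}$. Whp this changes no summand, and it changes the mean by $o(1)$. Apply (T1) to $\omega_+(X_i)^{1/2}X_i$ and $\omega_-(X_i)^{1/2}X_i$, where $\omega_\pm$ are the positive and negative parts. The deviation is $O_p(\sqrt{s\log n/n})$.

For (d), let $f(u)=\{n^{-1}\sum(|X_i^{\mathrm T}u|-A/2)_+^2\}^{1/2}$ for unit $u$. Choose $A$ so that $\mathbb Ef(u)^2\le\delta^2/32$ for all $u$. Bernstein's inequality gives $\mathbb P\{f(u)>\delta/4\}\le e^{-c_\delta n}$. By (a), $f$ is $C$-Lipschitz, so a net of $e^{C_\delta s}$ points shows that $\sup f\le\delta/2$ whp. Since $x^2\mathbf 1\{|x|>A\}\le4(|x|-A/2)_+^2$, the terms with $|X_i^{\mathrm T}h|>A\|h\|$ contribute at most $\delta^2\|h\|^2$ to the average. The other terms contribute at most $CA^2\|h\|^4$. Enlarging $A$ gives the claim. □

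The next lemma includes the classical bias formula [2]. We need it for all $n\gg s\log n$, whereas the expansion in [7] requires $n$ to exceed $s^{3/2}$ by logarithmic factors.

**Lemma A.2.** *Whp, $\mathcal L_n$ is strictly convex and coercive. Its minimizer $\hat\beta$ and the vector $\hat v=\{\nabla^2\mathcal L_n(\hat\beta)\}^{-1}e_1$ satisfy*

$$\|\hat\beta-\beta^0\|+\|\hat v-v\|=O_p\Big(\sqrt{\frac sn}\Big),\qquad\|\hat\beta-\beta^0\|_\infty=O_p\Big(\sqrt{\frac{\log s}n}+\frac sn\Big),\tag{A.2}$$

$$\hat\beta_1-\beta^0_1=-\frac1{2n}\mathbb E\big\{(v^{\mathrm T}X)\,b'''(\theta)\,X^{\mathrm T}Q^{-1}X\big\}+o_p\Big(\frac sn\Big)+O_p\Big(\frac1{\sqrt n}\Big).\tag{A.3}$$

*Proof.* Let $g=n^{-1}\sum\varepsilon_iX_i$, $\Delta'=Q_n^{-1}g$ and $z_i=X_i^{\mathrm T}\Delta'$. Condition on a design satisfying Lemma A.1(a,b). Then $u^{\mathrm T}\Delta'$ is centered and sub-Gaussian with norm at most $C\|u\|/\sqrt n$. We also have $\mathbb E\|X\|^k\le C_ks^{k/2}$ and $\max_i\|X_i\|^2=O_p(s+\log n)$. Therefore

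$$\|\Delta'\|=O_p(\sqrt{s/n}),\qquad\|\Delta'\|_\infty=O_p(\sqrt{\log s/n}),\qquad\Delta'_1=O_p(n^{-1/2}),$$

$$\max_i|z_i|=o_p(1),\qquad n^{-1}\sum_i|z_i|^k=O_p\big((s/n)^{k/2}\big)\quad(k=4,6).$$

By (A.1) and Lemma A.1(a), the vector $\nabla\mathcal L_n(\beta^0+\Delta')=\mathcal E_{\beta^0}(\Delta')$ has norm $O_p(s/n)$. Lemma A.1(b) now gives strict convexity, coercivity, and

$$\hat\beta=\beta^0+\Delta'+\Delta'',\qquad\|\Delta''\|=O_p(s/n).$$

This proves the bounds on $\hat\beta$ in (A.2). Put $z_i'=X_i^{\mathrm T}\Delta''$ and $\hat Q=\nabla^2\mathcal L_n(\hat\beta)$. Since $b'''$ is bounded,

$$\|(\hat Q-Q_n)v\|^2\le\frac Cn\sum_i(v^{\mathrm T}X_i)^2(z_i^2+z_i'^2)=O_p(s/n)+O_p(s^2\log n/n^2)=O_p(s/n).$$

Here we used the Cauchy–Schwarz inequality for the first term, and $\max_i(v^{\mathrm T}X_i)^2=O_p(\log n)$ for the second. As $\hat v-v=-\hat Q^{-1}(\hat Q-Q)v$, the proof of (A.2) is complete.

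The score equation gives $\Delta''=-Q_n^{-1}\mathcal E_{\beta^0}(\Delta'+\Delta'')$. By boundedness of $b''$ and $b'''$, and by Lemma A.1(a,d),

$$\|\mathcal E_{\beta^0}(\Delta'+\Delta'')-\mathcal E_{\beta^0}(\Delta')\|\le C\Big\{\frac1n\sum_iz_i'^2\min(1,z_i^2+z_i'^2)\Big\}^{1/2}=o_p(s/n).$$

Taylor's formula gives $\mathcal E_{\beta^0}(\Delta')=(2n)^{-1}\sum b'''(\theta_i)z_i^2X_i+O_p((s/n)^{3/2})$ in Euclidean norm. Put $M=\mathbb E\{(v^{\mathrm T}X)b'''(\theta)XX^{\mathrm T}\}$. Lemma A.1(c) and $\|Q_n^{-1}-Q^{-1}\|=o_p(1)$ then yield

$$\Delta''_1=-\tfrac12g^{\mathrm T}Q^{-1}MQ^{-1}g+o_p(s/n).$$

The vectors $\varepsilon_iX_i$ are i.i.d. and centered, with covariance $Q$ and $\mathbb E\|\varepsilon_iX_i\|^4\le Cs^2$. Hence the quadratic form has mean $\operatorname{tr}(Q^{-1}M)/n$ and variance at most $C(s^2/n^3+s/n^2)=o(s^2/n^2)$. This proves (A.3). □

We now compare every nonnegative shrinkage point with the MLE. The point need not be close to $\beta^0$.

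**Lemma A.3.** *There are a constant $\Gamma=\Gamma(b,\sigma,\eta,B)>0$ and random variables $r_n=o_p(s/n)$ for which the following holds whp. If $\hat v\ge2\Gamma\hat\beta$, then every $\beta\ge0$ with $w:=-\nabla\mathcal L_n(\beta)\ge0$ satisfies*

$$\beta_1+\Gamma D_{\hat\beta}(\beta-\hat\beta)+2\Gamma w^{\mathrm T}\beta\le\hat\beta_1+r_n.\tag{A.4}$$

*Proof.* Write $D=D_{\hat\beta}$ and $\mathcal E=\mathcal E_{\hat\beta}$. By (A.1), Lemma A.1(c) and the Cauchy–Schwarz inequality, whp

$$|v^{\mathrm T}\mathcal E(h)|\le C_2\,\varphi(\|h\|)\qquad\text{for all }h,$$

where $C_2$ depends only on $b,\sigma,\eta,B$. Fix $\delta>0$. Lemma A.1(a,d) gives

$$\|\mathcal E(h)\|\le C\min\{\|h\|,\ A\|h\|^2+\delta\|h\|\}.$$

We have $\|\hat v-v\|=o_p(1)$. Treating $\|h\|\le1$ and $\|h\|>1$ separately, we obtain whp

$$|(\hat v-v)^{\mathrm T}\mathcal E(h)|\le2\varphi(\|h\|)+C\delta^2\|\hat v-v\|^2\qquad\text{for all }h.$$

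Take $\Gamma=(C_2+2)/c$, with $c$ from Lemma A.1(b), and put $r_n=\sup_h\{|\hat v^{\mathrm T}\mathcal E(h)|-\Gamma D(h)\}$. For every $\delta$ we have $0\le r_n\le C\delta^2\|\hat v-v\|^2$ whp. Hence $r_n=o_p(s/n)$ by (A.2).

Now let $h=\beta-\hat\beta$. Since $\nabla\mathcal L_n(\hat\beta)=0$,

$$-w=\hat Qh+\mathcal E(h),\qquad w^{\mathrm T}\hat\beta=D(h)+w^{\mathrm T}\beta.$$

Multiply the first identity by $\hat v^{\mathrm T}$, and use $w\ge0$ and $\hat v\ge2\Gamma\hat\beta$. This gives

$$h_1=-\hat v^{\mathrm T}w-\hat v^{\mathrm T}\mathcal E(h)\le-2\Gamma\{D(h)+w^{\mathrm T}\beta\}+\Gamma D(h)+r_n,$$

which is (A.4). □

For the star, let $a=(0,m^{-1/2},\dots,m^{-1/2})^{\mathrm T}$ and $\Pi=\operatorname{span}(e_1,a)$, so that $\beta^0=\mu e_1+\rho a$. Let $Z=m^{-1/2}\sum_jN_j$ and $T=Z-H$. In the orthonormal basis $(e_1,a)$, the projection of $X$ on $\Pi$ is $Y=(H,T)^{\mathrm T}$. Its covariance is $\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$. The projection on $\Pi^\perp$ is standard Gaussian and independent of $(Y,y)$. In particular, $\Sigma^{-1}e_1=2e_1+a$.

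**Lemma A.4.** *For each law of $H$ there is $\rho_1>0$ such that, for $\rho\le\rho_1$ in Example 1, whp $\hat v\ge2\Gamma\hat\beta$ and $\hat\beta_j>0$ for $2\le j\le s$.*

*Proof.* We may take $B=1$, so $\Gamma$ does not depend on $\rho$. The subspace $\Pi$ is invariant under $Q$, and $\|Q-b''(0)\Sigma\|\le C\rho$. Thus $v\in\Pi$ and $v=(2e_1+a)/b''(0)+O(\rho)$. For small $\rho$, both coordinates of $v-2\Gamma\beta^0$ in the basis $(e_1,a)$ are at least $1/\{2b''(0)\}$.

By (A.2), $\hat v-2\Gamma\hat\beta$ is within $O_p(\sqrt{s/n})$ of this vector. The law of the data is invariant under orthogonal maps fixing $\Pi$ pointwise, and $\hat v$ and $\hat\beta$ are equivariant under these maps. Hence the component of $\hat v-2\Gamma\hat\beta$ in $\Pi^\perp$ has a uniformly distributed direction, given its length. Its $\ell_\infty$ norm is therefore

$$O_p\big(\sqrt{s/n}\,\sqrt{\log s/s}\big)=o_p(s^{-1/2}).$$

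Whp every entry of the component in $\Pi$ is at least $c/\sqrt s$. This proves the first claim. The same argument gives $\hat\beta_j=(\rho+o_p(1))/\sqrt m$ uniformly in $j\ge2$. □

It remains to choose the hub so that the bias is negative. Define

$$A_\rho=\mathbb E\{b''(\rho T)YY^{\mathrm T}\},\qquad\kappa(\rho)=\frac{e_1^{\mathrm T}A_\rho^{-1}\,\mathbb E\{b'''(\rho T)Y\}}{2\,\mathbb Eb''(\rho T)}.\tag{A.5}$$

**Lemma A.5.** *If the family is not Gaussian, there is a law for $H$ with $\kappa(\rho)>0$ for all small $\rho>0$. For logistic regression and $H$ uniform on $\{-1,1\}$, we have $\kappa(\rho)=\rho^3/6+O(\rho^4)$.*

*Proof.* Put $\alpha_0=b^{(4)}(0)/b''(0)$ and $\psi(t)=b'''(t)-\alpha_0tb''(t)$. The function $\psi$ is real analytic and $\psi'(0)=0$.

Suppose that $\psi$ is constant. Then $b''$ solves a linear differential equation with entire coefficients, so $b$ extends to an entire function. Since $e^b$ is a Laplace transform,

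$$\operatorname{Re}b(z)\le b(\operatorname{Re}z)\le C(1+|z|^2).$$

The Borel–Carathéodory inequality forces $b$ to be quadratic, so the family is Gaussian. We conclude that $\psi^{(k)}(0)\ne0$ for some $k\ge2$.

Choose a finitely supported $H$ whose first $k$ moments are those of $Z$, and for which $\nu=\mathbb EH^{k+1}-\mathbb EZ^{k+1}$ satisfies $(-1)^k\nu\,\psi^{(k)}(0)>0$. To construct it, start from the Gauss–Hermite rule with $k+2$ nodes. Perturb its positive weights by a small vector that annihilates $1,x,\dots,x^k$ but not $x^{k+1}$. Either sign of $\nu$ can be obtained.

Let $R=2H+T=H+Z$. If $H$ were standard normal, $R$ and $T$ would be independent. Comparing moments with that case gives

$$\mathbb E(RT^j)=0\quad(j<k),\qquad\mathbb E(RT^k)=(-1)^k\nu.\tag{A.6}$$

Put

$$\alpha=\frac{\mathbb E\{Tb'''(\rho T)\}}{\mathbb E\{T^2b''(\rho T)\}}=\rho\{\alpha_0+O(\rho)\},\qquad F=b'''(\rho T)-\alpha Tb''(\rho T).$$

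Then $\mathbb E(TF)=0$. By Cramer's rule, the numerator in (A.5) equals

$$\frac{\mathbb E\{T^2b''(\rho T)\}}{\det A_\rho}\,\mathbb E(HF)=\Big\{\frac1{b''(0)}+O(\rho)\Big\}\mathbb E(RF).$$

Moreover $F=\psi(\rho T)+(\alpha_0-\alpha/\rho)\,\rho T\,b''(\rho T)$. All derivatives of $\psi$ and of $tb''(t)$ grow at most linearly. Taylor expansion and (A.6) therefore give

$$\kappa(\rho)=\frac{(-1)^k\nu\,\psi^{(k)}(0)}{2\,k!\,b''(0)^2}\,\rho^k+O(\rho^{k+1}).$$

For logistic regression, $b''(t)=1/4-t^2/16+t^4/96+O(t^6)$. Hence $\alpha_0=-1/2$ and $\psi(t)=t^3/96+O(t^5)$. The uniform law on $\{-1,1\}$ has the required moments for $k=3$, with $\nu=-2$. Substitution gives $\rho^3/6$. □

### A.2. Proof of Theorem 3.1

*Proof.* Choose $H$ by Lemma A.5, and choose $\rho_0\le\rho_1$ so that $\kappa=\kappa(\rho)>0$ on $(0,\rho_0]$. On $\Pi^\perp$, the matrix $Q$ equals $\mathbb Eb''(\theta)$ times the identity. Therefore

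$$\mathbb E\{(v^{\mathrm T}X)b'''(\theta)X^{\mathrm T}Q^{-1}X\}=(s-2)\frac{\mathbb E\{(v^{\mathrm T}X)b'''(\theta)\}}{\mathbb Eb''(\theta)}+O(1)=(2\kappa+o(1))s.$$

The last step uses $\theta=\mu H+\rho T$ and $\mu\to0$. Since $n\ll s^2$, we have $n^{-1/2}\ll s/n$, and (A.3) becomes

$$\hat\beta_1=\mu-\kappa s/n+o_p(s/n).$$

In case (ii), $\hat\beta_1>0$ whp, and the other active coordinates are positive by Lemma A.4. The MLE on $\mathcal J_0$ satisfies (2.2) with equality.

In case (i), $\hat\beta_1+r_n<0$ whp. The left side of (A.4) is nonnegative. Lemmas A.3 and A.4 thus show that whp

$$\text{no }\beta\in\mathbb R^{\mathcal J_0}\text{ satisfies both }\beta\ge0\text{ and }\nabla_{\mathcal J_0}\mathcal L_n(\beta)\le0.\tag{A.7}$$

A shrinkage point with the signs of $\beta^0$ would be such a vector. □

### A.3. Proof of Corollary 3.1

*Proof.* Let $h_1,\dots,h_K$ be the values of $H$, and let $0<\delta\le1/s$. Draw $H_1$ from the law of $H$. For $j\ge2$, let $H_j=H_{j-1}$ with probability $1-\delta$, and otherwise draw $H_j$ afresh. Set $x_1=H_1$. For $j\ge2$, if $H_j=h_l$, round $N_j-H_j/\sqrt m$ down to the lattice $\delta(K\mathbb Z+l)$. Subtract the unconditional mean of the result to obtain $x_j$.

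Each $x_j$ determines $H_j$. Hence $(x_j)$ is a Markov chain with positive transition probabilities, and its conditional independence graph is the path. It differs from $(0,N_2,\dots,N_s)$ by a vector of bounded norm, so it is uniformly sub-Gaussian. For fixed $n$ and $s$, as $\delta\to0$, its covariance converges to that of the star, whose smallest eigenvalue exceeds $1/3$. The law of the data also converges weakly.

Consider the data sets for which the restricted loss is coercive and (A.7) holds. We claim that they form an open set. Any $\beta$ violating (A.7) has $\beta^{\mathrm T}\nabla\mathcal L_n(\beta)\le0$, and hence $\mathcal L_n(\beta)\le\mathcal L_n(0)$ by convexity. For data sets near one with a coercive loss, these sublevel sets lie in a common ball. Thus a sequence of violating vectors for converging data sets has a violating limit point. This proves the claim.

By the portmanteau theorem, we can choose $\delta=\delta_n$ so that the probability of this open set is at least its probability under the star, minus $1/n$. □

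### A.4. Proof of Theorem 3.2

*Proof.* Let $\beta$ minimize $\mathcal L_n+P$ and have the signs of $\beta^0$. Put $u=-\nabla\mathcal L_n(\beta)$ and $w=u_{\mathcal J_0}$. A graph-invariant seminorm is a shrinkage penalty, so $w\ge0$. Since $u$ is a subgradient of $P$ at $\beta$,

$$w^{\mathrm T}\beta_{\mathcal J_0}=P(\beta),\qquad u^{\mathrm T}x\le P(x)\quad\text{for all }x.$$

Inequality (A.4) applies by Lemma A.4, and its right side is $o_p(1)$. By Lemma A.1(b) and (A.2), there is a deterministic sequence $\delta_n\to0$ such that whp every such $\beta$ satisfies $\|\beta-\beta^0\|\le\delta_n$.

Let $\Lambda_0$ and $\Lambda_1$ be the leaves of the two stars. For a bijection $\pi:\Lambda_0\to\Lambda_1$, define $x$ by $x_{\pi(j)}=\operatorname{sign}(u_{\pi(j)})\beta_j$, with zeros elsewhere. Invariance and monotonicity give $P(x)\le P(\beta)$. Averaging $u^{\mathrm T}x\le P(\beta)$ over $\pi$ yields

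$$w^{\mathrm T}\beta_{\mathcal J_0}\ge\frac{\|u_{\Lambda_1}\|_1}{m}\sum_{j\in\Lambda_0}\beta_j\ge\frac{\rho-\delta_n}{\sqrt m}\,\|u_{\Lambda_1}\|_1.\tag{A.8}$$

Arrange the leaves in $\Lambda_1$ into $l=\lfloor m/2\rfloor$ disjoint pairs. Taking differences within pairs cancels the hub, so

$$\|u_{\Lambda_1}\|_1\ge\frac{\sqrt2}{n}\|W^{\mathrm T}(\varepsilon-t)\|_1,\qquad t_i=b'(X_i^{\mathrm T}\beta)-b'(\theta_i).$$

Here $W$ is an $n\times l$ standard Gaussian matrix, independent of the active predictors and the responses. Whp $\|\varepsilon\|^2\ge cn$, and hence $\|W^{\mathrm T}\varepsilon\|_1\ge cs\sqrt n$.

Let $\mathcal T$ be the set of vectors $t$ arising from all $\beta$ supported on $\mathcal J_0$ with $\|\beta-\beta^0\|\le\delta_n$. Since $b'$ is Lipschitz, Lemma A.1(a) bounds the radius of $\mathcal T$ by $C\delta_n\sqrt n$. The Sudakov–Fernique inequality bounds its Gaussian width by $C\delta_n\sqrt{ns}$. By (T3),

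$$\sup_{t\in\mathcal T}\|W^{\mathrm T}t\|_1\le\sqrt s\,\sup_{t\in\mathcal T}\|W^{\mathrm T}t\|=o_p(s\sqrt n).$$

Thus (A.8) gives $w^{\mathrm T}\beta_{\mathcal J_0}\ge c\rho\sqrt{s/n}$ whp, uniformly in $P$. By (A.4) and (A.2),

$$0<\beta_1\le\mu-2\Gamma c\rho\sqrt{s/n}+o_p(\sqrt{s/n}).$$

With $c_*=\Gamma c$, this is impossible whp. □

### A.5. Proof of Theorem 3.3

*Proof.* Since $s/n\ll\beta_{\min}\le B/\sqrt s$, we have $s^{3/2}\ll n$, so the lemmas apply. Every neighborhood lies inside $\mathcal J_0$ or inside its complement. Hence $\mathcal R(\beta)=\mathcal R(\beta_{\mathcal J_0})+\mathcal R(\beta_{\mathcal J_0^c})$.

Let $\tilde\beta$ minimize $\mathcal L_n+\lambda\mathcal R$ over vectors supported on $\mathcal J_0$. Whp it exists and is unique. Decomposing a vector into single coordinates shows that $\lambda\mathcal R$ is Lipschitz on this subspace, with constant

$$\ell=\sqrt s\,\lambda\Big(\xi+\max_{j\in\mathcal J_0}\tau_j\Big)\to0.$$

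Therefore $\|\nabla_{\mathcal J_0}\mathcal L_n(\tilde\beta)\|\le\ell$, and Lemma A.1(b) gives $\|\tilde\beta-\hat\beta\|\le C\ell$. By (A.2) and the condition on $\beta_{\min}$, whp $\tilde\beta$ has the signs of $\beta^0$.

The residuals $y_i-b'(X_i^{\mathrm T}\tilde\beta)$ are independent of the inactive predictors, and whp their mean square is at most $C$. A conditional sub-Gaussian bound and a union bound give, for $C_0$ large enough,

$$\|\nabla_{\mathcal J_0^c}\mathcal L_n(\tilde\beta)\|_\infty\le\tfrac12C_0\sqrt{\log p/n}\qquad\text{whp}.$$

A vector supported on $\mathcal N_j$ satisfies $\|V\|\ge\|V\|_1/\sqrt{d_j}$. Hence $\lambda\mathcal R(\beta_{\mathcal J_0^c})\ge C_0\sqrt{\log p/n}\,\|\beta_{\mathcal J_0^c}\|_1$. Convexity and the optimality of $\tilde\beta$ on $\mathcal J_0$ now give, for every $\beta$,

$$\mathcal L_n(\beta)+\lambda\mathcal R(\beta)\ge\mathcal L_n(\tilde\beta)+\lambda\mathcal R(\tilde\beta)+\tfrac12C_0\sqrt{\log p/n}\,\|\beta_{\mathcal J_0^c}\|_1.$$

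Thus $\tilde\beta$ is the unique minimizer. □

### A.6. Proof of Corollary 3.2

*Proof.* Part (ii) follows by substitution in Theorem 3.3. For (i), let $\zeta=\mathbb E(Xy)$. The signal condition implies $\log p\ll n$. By Bernstein's inequality, whp

$$\Big\|n^{-1}\sum_iX_iy_i-\zeta\Big\|_\infty\le C_1\sqrt{\log p/n}.$$

On inactive components $\zeta$ vanishes. For an active component $S$, put $U=X_S^{\mathrm T}\beta^0_S$. The variable $U$ is centered and independent of $\theta-U$. By the population bound in Lemma A.1(b),

$$\zeta_S^{\mathrm T}\beta_S^0=\mathbb E\big[U\{b'(\theta)-b'(\theta-U)\}\big]=\int_0^1\mathbb E\{b''(\theta-tU)U^2\}\,dt\ge c\|\beta^0_S\|^2.$$

Thus $\|\zeta_S\|_\infty\ge c\|\beta^0_S\|^2/\|\beta^0_S\|_1\ge c\beta_{\min}$. Whp exactly the active components are retained. On that event the weights coincide with deterministic weights that satisfy Theorem 3.3. □

### A.7. Proof of Proposition 3.1

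*Proof.* Let $x_j'$ be a conditionally independent copy of $x_j$ given $X_{-j}$, and let $\theta'=\theta+\beta^0_j(x_j'-x_j)$. The mean of the $j$th statistic is

$$\tfrac12\mathbb E\big[(x_j-x_j')\{b'(\theta)-b'(\theta')\}\big]=\tfrac12\beta^0_j\,\mathbb E\Big\{(x_j-x_j')^2\int_0^1b''\big(t\theta+(1-t)\theta'\big)\,dt\Big\}.$$

The moment $\mathbb E(x_j-x_j')^2$ equals $2$ for $j\ne1$. For the hub it equals $2\,\mathbb E\operatorname{Var}(H\mid T)$, which is positive and does not depend on $s$. The fourth moments are bounded, and $\theta$ and $\theta'$ are uniformly sub-Gaussian. Restricting to $|\theta|,|\theta'|\le A$ for a large constant $A$ shows that the last expectation is at least some $c>0$.

The mean therefore vanishes when $\beta^0_j=0$. Otherwise it has the sign of $\beta^0_j$ and magnitude at least $c\beta_{\min}/2$. The summands are uniformly sub-exponential, so Bernstein's inequality and a union bound complete the proof. □

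## References

[1] Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B* **80** 551–577.

[2] Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. *Journal of the Royal Statistical Society: Series B* **53** 629–643.

[3] Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *The Annals of Statistics* **32** 407–499.

[4] Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* **80** 27–38.

[5] Li, Y., Xu, W. and Gao, X. (2021). Graphical-model based high dimensional generalized linear models. *Electronic Journal of Statistics* **15** 1993–2028.

[6] Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. (2014). Sparsistency of $\ell_1$-regularized $M$-estimators. *arXiv preprint 1410.7605*.

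[7] Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. *arXiv preprint 2411.02909*.

[8] Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *The Annals of Statistics* **45** 2455–2482.

[9] Obozinski, G., Jacob, L. and Vert, J.-P. (2011). Group lasso with overlaps: the latent group lasso approach. *arXiv preprint 1110.0413*.

[10] Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics* **16** 356–366.

[11] Ravikumar, P., Wainwright, M. J. and Lafferty, J. D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *The Annals of Statistics* **38** 1287–1319.

[12] Salehi, F., Abbasi, E. and Hassibi, B. (2019). The impact of regularization on high-dimensional logistic regression. *arXiv preprint 1906.03761*.

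[13] Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics* **48** 1514–1538.

[14] Stephenson, M., Ali, R. A. and Darlington, G. A. (2019). Doubly sparse regression incorporating graphical structure among predictors. *Canadian Journal of Statistics*.

[15] Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences* **116** 14516–14525.

[16] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[17] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55** 2183–2202.

[18] Yu, G. and Liu, Y. (2016). Sparse regression incorporating graphical structure among predictors. *Journal of the American Statistical Association* **111** 707–720.

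[19] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* **11** 752–799.

[20] Zhao, Q., Sur, P. and Candès, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli* **28** 1835–1861.

[21] Zhou, S., Zhou, J. and Zhang, B. (2019). High-dimensional generalized linear models incorporating graphical structure among predictors. *Electronic Journal of Statistics* **13** 3161–3194.
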